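\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\SNR}{{\tt SNR}}
\newcommand{\INR}{{\tt INR}}
\newcommand{\GI}{\mathbb{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{On Constant Gaps under Full Adaptation for the Symmetric $K$-pair Two-way Gaussian Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ full-duplex pairs that exchange messages over a Gaussian interference channel with direct gain $a$ and cross gain $b$ in both directions. Every node may adapt its inputs to its past outputs. For $K=2$, Cheng and Devroye showed that non-adaptive schemes come within 2 bits of the symmetric capacity, assuming in some regimes that two of the four nodes do not adapt. We remove this assumption and treat every $K$. For $K\geq3$ we determine the fully adaptive symmetric capacity to within $O(\log K)$ bits for all complex gains with $a/b$ outside a single disc, of center $1-K/2$ and radius $\frac12\INR^{-1/4}$. In particular, for nonnegative gains the gap holds at every $\SNR$ and $\INR$, with no outage set. Inside the disc our gap has an explicit extra term. The scheme is adaptive, and it has to be: for $K\geq3$, full adaptation gives an unbounded gain in very strong interference. For $K=2$, in contrast, non-adaptive schemes are within 1.3 bits of the fully adaptive symmetric capacity in all regimes.
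\end{abstract}

\section{Introduction}

A node that both sends and receives can let what it has heard shape what it sends next. Shannon \cite{Shannon} first asked how much this adaptation is worth. On a single Gaussian link it is worth nothing \cite{Han}. When several links interfere, a node also hears the signals of other pairs and can pass them on, but any such help uses the links that carry its own data. This paper determines the net effect, to within a constant gap, for symmetric Gaussian networks outside one small set of gains.

\subsection{Previous work on two-way interference channels}
Cheng and Devroye \cite{CD,CDlong} introduced the two-pair two-way Gaussian interference channel (IC). Their main result is that non-adaptive schemes achieve the symmetric rate to within 2 bits. In very strong interference and in part of the weak interference regime, their converse needs {\it partial} adaptation, where the nodes on one side ignore their past outputs. For the two-pair linear deterministic model, Suh, Wang and Tse \cite{SWT} showed that adaptation can help when the two directions differ. Suh, Cho and Tse \cite{SCT} then found the region of sum-rate pairs under {\it full} adaptation. It shows no gain in symmetric rate when the two directions are alike.

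For $K$ pairs, Cheng and Devroye \cite{CDdof} proved that adaptation does not increase the degrees of freedom for time-varying gains or for almost all constant gains. They also obtained constant gaps for non-adaptive schemes in some regimes of the symmetric channel \cite{CDK}.

\subsection{Contributions}
Let all direct links have gain $a\in\mathbb C$ and all cross links have gain $b\in\mathbb C$. Put $\SNR=|a|^2$ and $\INR=|b|^2$, and define
\begin{align}
C_1&=\log\Big(1+\INR+\frac{\SNR}{1+\INR}\Big),\label{C1}\\
C_m&=\frac1m\Big[\log(1+\SNR+\INR)+\log\Big(1+\frac{\SNR}{1+\INR}\Big)+(m-2)\log\big(1+|a-b|^2\big)\Big],\quad m\geq2,\label{Cm}\\
C_\star&=\min\{C_1,C_2,C_K\},\qquad
\Delta=\frac1K\log^+\frac{|b|}{1+|2a+(K-2)b|^2}.\label{Cstar}
\end{align}
We prove the following about the symmetric capacity $C_{sym}$ under full adaptation.
\begin{itemize}
\item For $K\geq3$, we have $C_\star-\Delta-c\log K\leq C_{sym}\leq C_\star+c\log K$ with an absolute constant $c$ (Theorem \ref{thm:main}). This is the main result. The term $\Delta$ is zero for all $a,b\geq0$, and more generally whenever $|a/b-(1-K/2)|\geq\frac12\INR^{-1/4}$. Inside this disc we do not obtain a constant gap.
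\item For $K\geq3$ and $a,b\geq0$, full adaptation achieves $\frac12\log(1+\INR)-O(\log K)$ once $\INR\geq4\,\SNR$, whereas partial adaptation cannot exceed $\log(1+\SNR)$ (Corollary \ref{cor}). The gain is therefore unbounded, although the channel and the traffic are fully symmetric.
\item For $K=2$, even with arbitrary phases on the links, non-adaptive schemes are within $\frac12\log6<1.3$ bits of $C_{sym}$ in all regimes (Theorem \ref{thm:two}).
\end{itemize}

\subsection{Related Work}
The one-way two-user Gaussian IC is known to within one bit \cite{ETW}. For the symmetric one-way $K$-user channel, Jafar and Vishwanath \cite{JV} found the generalized degrees of freedom. Ordentlich, Erez and Nazer \cite{OEN} found its symmetric capacity to within a constant outside an outage set of gains. That set reflects a real loss, since for $K\geq3$ nonzero rational gains give fewer than $K/2$ degrees of freedom \cite{EO}. Dedicated feedback links are studied in \cite{ST,MTP,AAW}. Interference alignment through feedback or a reverse channel, with messages in one direction only, is studied in \cite{NCNC,GKV}.

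We borrow several ideas. The genie in Theorem \ref{thm:weak} and the private power level come from \cite{ETW}, and the deterministic two-pair version of that theorem is due to \cite{SCT}. Theorem \ref{thm:strong} follows the feedback-type arguments of \cite{ST,MTP,CD,CDdof}. Decoding integer combinations is compute-and-forward \cite{NG}, applied as in \cite{OEN} to the desired signal and the summed interference. Sending fresh symbols first and then resolving them in reverse order is the retrospective decoding of \cite{SCT}. The main new ingredients are a $K$-pair protocol of this type (Lemma \ref{lem:ring}) and a modulation that carries it over the Gaussian channel with bounded loss (Lemmas \ref{lem:mod} and \ref{lem:sim}).

\section{Channel Model}

Pair $k\in\{1,\dots,K\}$ consists of a left node $k$ and a right node $\bar k$. They hold messages $M_k$ and $\bar M_k$, and each wants the message of the other. The $2K$ messages are independent and uniform, each of rate $R$. After each node subtracts its own signal, nodes $\bar k$ and $k$ receive
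\begin{equation}
\bar Y_k=aX_k+b\sum_{j\neq k}X_j+\bar Z_k,\qquad
Y_k=a\bar X_k+b\sum_{j\neq k}\bar X_j+Z_k.\label{model}
\end{equation}
The noises are $\mathcal{CN}(0,1)$, independent across nodes and time. Every input has expected power at most 1, averaged over the $n$ channel uses. Under full adaptation, $X_{k,i}$ is a function of $(M_k,Y_k^{i-1})$ and $\bar X_{k,i}$ is a function of $(\bar M_k,\bar Y_k^{i-1})$. Under partial adaptation, each $X_{k,i}$ depends on $M_k$ only. A node decodes from its outputs and its own message.

{\it Symmetric capacity.} $C_{sym}$ is the supremum of the rates $R$ achievable with vanishing error probability under full adaptation. By time-sharing over the symmetries of \eqref{model}, the sum capacity is $2KC_{sym}$. For $K=2$ we also allow each of the eight links its own phase, as in \cite{CD}. For $K\geq3$ the model is exactly \eqref{model}.

{\it Notation.} Logarithms are in base 2, and $\log^+x=\log\max(1,x)$. Constants in $O(\cdot)$ are absolute. We write $x\preceq y$ if $x\leq K^{c}y$ for an absolute constant $c$. Since $K\geq2$, this absorbs numerical factors. Discrete entropy is $H$. We let $h$ be differential entropy minus $\log\pi e$ per complex coordinate. Thus each noise sample has $h=0$, and $h(W)\leq\log\mathbb E|W|^2$.

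\section{Outer bounds}

Both bounds of this section hold under full adaptation. The first one treats the two directions together.

\begin{theorem}\label{thm:weak}
{\it Outer bound: both directions.} For $K\geq2$ and $b\neq0$,
\begin{equation}
C_{sym}\leq\log\Big(1+(K-1)^2\INR+\frac{\SNR}{\INR}\Big)+\log(K-1).\label{ob1}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\Gamma$ be the first logarithm in \eqref{ob1}. Write $\bM_k=(M_k,\bar M_k)$, $\bX_k=(X_k,\bar X_k)$, $\bY_k=(\bar Y_k,Y_k)$ and $\bZ_k=(\bar Z_k,Z_k)$. Define the genies
\[
\bG_1=(G,\bar G)=b\bX_1+\bZ_2,\qquad \bG_2=b\bX_2+\bZ_1 .
\]
By Fano's inequality, with $\epsilon\to0$ as $n\to\infty$,
\begin{equation}
n(2R-\epsilon)\leq I(M_1;\bar Y_1^n,\bG_1^n|\bar M_1)+I(\bar M_1;Y_1^n,\bG_1^n|M_1).\label{fano}
\end{equation}
Expand each mutual information as a difference of entropies. Given $(\bar M_1,\bar Y_1^{i-1})$, the variable $\bar G_i$ is a known value plus fresh noise. The same holds for $G_i$ given $(M_1,Y_1^{i-1})$. The chain rule therefore bounds the two positive entropies by
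\begin{align*}
h(\bar Y_1^n,\bG_1^n|\bar M_1)&\leq\sum_i\big[h(G_i|\bar G_i,\bG_1^{i-1})+h(\bar Y_{1,i}|G_i)\big],\\
h(Y_1^n,\bG_1^n|M_1)&\leq\sum_i\big[h(\bar G_i|\bG_1^{i-1})+h(Y_{1,i}|\bar G_i)\big].
\end{align*}
The variable $\bar Y_1-\frac abG=b\sum_{j\neq1}X_j+\bar Z_1-\frac ab\bar Z_2$ has average power at most $2^\Gamma$, and so does $Y_1-\frac ab\bar G$. By Jensen's inequality, the two lines add up to at most $h(\bG_1^n)+2n\Gamma$.

Since $I(Y_1^n;\bar Y_1^n|\bG_1^n,\bM_1)\geq0$, the two subtracted entropies in \eqref{fano} add up to at least $h(\bG_1^n|\bM_1)+h(\bY_1^n,\bG_1^n|\bM_1)$. Hence
\begin{equation}
n(2R-\epsilon)\leq2n\Gamma+I(\bM_1;\bG_1^n)-h(\bY_1^n,\bG_1^n|\bM_1).\label{half}
\end{equation}

Let $\mathcal F_i$ consist of $\bZ_2^i$ and all $(\bM_j,\bY_j^i)$ with $j\neq2$. Then $\mathcal F_{i-1}$ determines $\bX_j^i$ for $j\neq2$, and hence $\bG_1^{i-1}$ and $\bG_2^{i-1}$. As $\bZ_{2,i}$ is independent of $(\bG_{2,i},\mathcal F_{i-1})$,
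\begin{equation}
h(\bY_1^n,\bG_1^n|\bM_1)\geq\sum_ih(\bY_{1,i},\bG_{1,i}|\mathcal F_{i-1})
=\sum_ih(\bG_{2,i},\bZ_{2,i}|\mathcal F_{i-1})=\sum_ih(\bG_{2,i}|\mathcal F_{i-1}).\label{leak1}
\end{equation}
On the other hand, $\bM_2$ is independent of $\mathcal F_0$, so
\begin{equation}
I(\bM_2;\bG_2^n)\leq I(\bM_2;\mathcal F_n)
\overset{(a)}{\leq}\sum_ih\big((b\bX_{2,i}+\bZ_{j,i})_{j\neq2}\big|\mathcal F_{i-1}\big)
\overset{(b)}{\leq}\sum_ih(\bG_{2,i}|\mathcal F_{i-1})+2n\log(K-1).\label{leak2}
\end{equation}
Step (a) is the chain rule, where each subtracted entropy is at least that of the fresh noise, namely 0. In step (b) we subtract the entry $j=1$ from the others. In each direction this leaves $K-2$ noise differences, whose covariance has determinant $K-1$.

Combining \eqref{half}--\eqref{leak2} gives
\[
n(2R-\epsilon)\leq2n\Gamma+2n\log(K-1)+I(\bM_1;\bG_1^n)-I(\bM_2;\bG_2^n).
\]
Add the same inequality with pairs 1 and 2 exchanged. The mutual informations cancel, and \eqref{ob1} follows.
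\end{IEEEproof}

\medskip
\begin{theorem}\label{thm:strong}
{\it Outer bound: one direction.} For $2\leq m\leq K$,
\begin{align}
mC_{sym}\leq{}&\log\Big(1+\big(\sqrt{\SNR}+(K-1)\sqrt{\INR}\big)^2\Big)+(m-2)\log\big(2+4|a-b|^2\big)\notag\\
&+\log\Big(1+\frac{\SNR+(K-m)\INR}{1+\INR}\Big).\label{ob2}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $\Omega$ consist of all $\bar M_j$, all $Z_j^n$, and the $M_j$ with $j>m$. Write $\bar Y$ for the vector of all right outputs, and use the subscripts $<m$ and $\geq m$ for ranges of pairs. By Fano's inequality,
\begin{align*}
n(mR-\epsilon)&\leq I(M_{<m};\bar Y_{<m}^n|\Omega)+I(M_m;\bar Y^n|M_{<m},\Omega)\\
&\leq h(\bar Y_{<m}^n)-h(\bar Y^n_{<m}|M_{<m},\Omega)+h(\bar Y^n|M_{<m},\Omega)\\
&\overset{(a)}{\leq}\sum_ih(\bar Y_{<m,i})+\sum_ih\big(\bar Y_{\geq m,i}\big|\bar Y_{1,i},(X_{j,i})_{j\neq m}\big).
\end{align*}
Step (a) uses the chain rule and the following fact. The pair $(\Omega,\bar Y^{i-1})$ determines all past right inputs, and hence all past left outputs. Together with $M_{<m}$, it therefore determines $X_{j,i}$ for $j\neq m$.

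In the first sum, replace $\bar Y_j$ by $\bar Y_j-\bar Y_1=(a-b)(X_j-X_1)+\bar Z_j-\bar Z_1$ for $1<j<m$. Bounding each entropy by the average power gives the first two terms of \eqref{ob2}.

In the second sum the conditioning reveals $bX_m+\bar Z_1$. Multiplying it by $b^*/(1+\INR)$ estimates $X_m$ with error $e=(X_m-b^*\bar Z_1)/(1+\INR)$, whose average power is at most $1/(1+\INR)$. What remains of $\bar Y_{\geq m}$ is $(a,b,\dots,b)e+\bar Z_{\geq m}$. The log-determinant of its second moment matrix, with Jensen's inequality, gives the last term.
\end{IEEEproof}

\begin{remark}\label{rem:phase}
For $K=2$ both proofs apply with arbitrary phases, with $a$ and $b$ replaced by the gains of the links in question. In that case \eqref{ob2} is the fully adaptive bound of \cite{CD}. The expression \eqref{ob1} appears there under partial adaptation for $\SNR\leq\INR^3$.
\end{remark}

\section{Inner bounds}\label{sec:inner}

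Throughout this section $K\geq3$, except that Lemma \ref{lem:ring} also allows $K=2$. We first solve a noiseless channel with integer gains. We then choose an integer approximation $p/q$ of $a/b$ and give one scheme for each of three cases: $q=0$, large coefficients, and small coefficients. Only the last scheme is adaptive.

\subsection{An adaptive protocol for a noiseless channel}
Let $\mathcal R$ be a commutative ring and let $p,q\in\mathcal R$. The {\it ring channel} is \eqref{model} over $\mathcal R$, without noise and with $(p,q)$ in place of $(a,b)$. Put
\[
\mu=p-q,\qquad\lambda=p+(K-1)q,\qquad\tau=\mu+\lambda=2p+(K-2)q.
\]
In each direction the channel matrix is $\sH=\mu\sI+q\sJ$, where $\sJ$ is the all-ones matrix. Since $\sJ^2=K\sJ$,
\begin{equation}
\sH^2=\tau\sH-\mu\lambda\sI.\label{quad}
\end{equation}

\begin{lemma}\label{lem:ring}
Suppose that $q,\mu,\tau,K,K-1$ are invertible in $\mathcal R$, and that $\lambda$ is invertible or zero. Then for every $N$, each of the $2K$ nodes can deliver $N$ symbols to its partner in $2N+1$ uses of the ring channel.
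\end{lemma}
\begin{IEEEproof}
We first choose $f\in\mathcal R^K$ such that $f_k(\sH f)_k$ equals the same invertible element $\omega$ for all $k$. If $\lambda$ is invertible, take $f=(1,\dots,1)$ and $\omega=\lambda$. If $\lambda=0$, take $f=(1,1-K,\dots,1-K)$. Then $\sH f=qK(1-K,1,\dots,1)$ and $\omega=qK(1-K)$. Let $\sF=\mathrm{diag}(f)$ and $\sE=\mathrm{diag}(\sH f)$. Since $\sH\sF\sJ=\sE\sJ$, we have
\begin{equation}
\sE\sF=\omega\sI,\qquad\sH\sF(\sH-\mu\sI)=\sE(\sH-\mu\sI).\label{EF}
\end{equation}

We describe a protocol in which the two sides transmit in turn. Call the left side ``side $t$'' for odd $t$, and the right side ``side $t$'' for even $t$. We say that a side knows a vector if each of its nodes knows its own coordinate. For $1\leq t\leq N$, let $w_t$ be a vector of message symbols of side $t$. Put $w_{N+1}=x_0=v_0=0$.

{\it Stage 1.} For $t=1,\dots,N+1$, side $t$ sends $x_t$ and the other side receives $v_t$, where
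\[
x_t=w_t+\sF v_{t-1},\qquad v_t=\sH x_t.
\]

{\it Stage 2.} For $t=N,\dots,1$, side $t$ sends
\[
r_t=\tau(w_{t+1}+\mu\sF x_t)-v_{t+1}-\mu\omega v_{t-1}.
\]
It knows $x_t$ and $v_{t\pm1}$ from Stage 1, and it knows $w_{t+1}$ by downward induction on $t$. Note that $w_{t+1}+\mu\sF x_t=x_{t+1}-\sF(\sH-\mu\sI)x_t$. By \eqref{quad} and \eqref{EF}, the other side receives
\begin{align*}
\sH r_t&=(\tau\sH-\sH^2)x_{t+1}-\tau\sE(v_t-\mu x_t)-\mu\omega(\tau v_{t-1}-\mu\lambda x_{t-1})\\
&=\tau\mu\,\sE w_t-\tau\sE v_t+\mu\lambda(x_{t+1}+\mu\omega x_{t-1}),
\end{align*}
where we used $\sE x_t=\sE w_t+\omega v_{t-1}$. That side knows $v_t$ and $x_{t\pm1}$, and $\tau\mu\sE$ is diagonal and invertible. It therefore recovers $w_t$, which completes the induction.

The protocol takes $2N+1$ channel uses and occupies one direction in each. Run a second copy at the same time with left and right exchanged. The two copies together deliver $N$ symbols from every node.
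\end{IEEEproof}

\subsection{Integer approximation and signal format}
For the rest of this section assume $\beta:=|b|>36$. Put
\[
\nu=\max(1,|a/b|),\qquad g_1=a/\nu,\qquad g_2=b/\nu.
\]
Then $\max(|g_1|,|g_2|)=\beta$, and $|g_1|=\beta$ if $\nu>1$. Let $\GI$ be the ring of Gaussian integers. Choose a nonzero $(p,q)\in\GI^2$ that minimizes
\[
T=\max(|p|,|q|,|\delta|),\qquad\text{where }\delta=g_1q-g_2p.
\]
By minimality, $p$ and $q$ are coprime. We claim that
\begin{equation}
1\leq T\leq3\sqrt\beta,\qquad\text{so that}\qquad Q:=9\beta/T^2\geq1.\label{TQ}
\end{equation}
Suppose $|g_2|=\beta$, the other case being symmetric, and let $t=2\sqrt{\beta/\pi}$. The convex body $\{|q|\leq t,\ |g_1q-g_2p|\leq t\}\subset\mathbb C^2$ has volume $\pi^2t^4/\beta^2=16$. By Minkowski's theorem it contains a nonzero point of $\GI^2$. That point has $|p|\leq2t<3\sqrt\beta$, which proves \eqref{TQ}.

For $t\geq1$, let $\mathcal B(t)$ be the set of Gaussian integers with both coordinates in $[0,t)$. It has at least $t^2$ elements, all of modulus at most $2t$, and $\mathcal B(1)=\{0\}$. In each scheme below, every node sends
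\[
X=\frac12\Big(\frac\Xi D+\frac P\beta\Big),\qquad\Xi\in\GI,\quad|\Xi|\leq D,\quad|P|\leq1,
\]
for a scale $D$ to be chosen. Thus $|X|\leq1$. The signal $P$ carries a private symbol $\Pi\in\mathcal B(\nu)$.

All $2K$ links are alike, so we fix one and drop the index $k$ of its sender. Let $\Sigma=\sum_{j\neq k}\Xi_j$, so that $|\Sigma|\leq KD$. The output, multiplied by $2/\nu$, is
\begin{equation}
\tilde Y=\frac{g_1\Xi+g_2\Sigma}D+N_1,\qquad N_1=\frac{g_1}\beta P+N_0,\qquad N_0=\frac{g_2}\beta\sum_{j\neq k}P_j+\frac{2Z}\nu.\label{Yt}
\end{equation}
Writing $\|W\|=(\mathbb E|W|^2)^{1/2}$, we have $\|N_0\|\preceq1/\nu$ and $\|N_1\|\preceq1$.

We use one standard fact repeatedly. Let $[\cdot]$ denote rounding to $\GI$. For a random $W\in\GI$ and any estimate $\hat W$,
\begin{equation}
\|W-\hat W\|\preceq1\quad\Longrightarrow\quad H(W|\hat W)\leq H(W-[\hat W])=O(\log K).\label{est}
\end{equation}
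This holds because an integer variable with second moment $v$ has entropy at most $\frac12\log2\pi e(v+\frac1{12})$.

\subsection{The case $q=0$}
\begin{lemma}\label{lem:q0}
If $q=0$, then $C_{sym}\geq C_1-O(\log K)$.
\end{lemma}
\begin{IEEEproof}
Here $|p|=1$ and $T=\max(1,|g_2|)$. Since $T<\beta$, we have $|g_1|=\beta$. Take $\Xi$ and $\Pi$ independent and uniform on $\mathcal B(T)$ and $\mathcal B(\nu)$, with $D=2T$ and $P=\Pi/(4\nu)$.

If $T=1$, then $\Xi=\Sigma=0$. Otherwise $|g_2|/D=\frac12$ and $|g_1|/D\geq T/18$, while $\|\tilde Y-g_1\Xi/D\|\preceq T$. So $\Xi$ can be estimated from $\tilde Y$ with error $\preceq1$, and then so can $\Sigma$ from $(\tilde Y,\Xi)$. In both cases, $\Pi$ can be estimated from $(\tilde Y,\Xi,\Sigma)$ with error $4\nu\|N_0\|\preceq1$.

By \eqref{est}, independent i.i.d.\ codebooks with single-user decoding achieve $I(\Xi,\Pi;\tilde Y)\geq\log(T^2\nu^2)-O(\log K)$. Finally, $T\nu=\max(\nu,\beta)$ and $C_1\leq\log(1+\beta^2+\nu^2)$.
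\end{IEEEproof}

\subsection{Modulation for $q\neq0$}
By Bertrand's postulate, choose a prime $\ell$ with $K^2Q<\ell\leq2K^2Q$. Let $\mathcal A$ be a complete set of residues modulo $q$, each of modulus at most $|q|$. It has $|q|^2$ elements. At each node let $A,U,B,\Pi$ be uniform on $\mathcal A$, $\mathcal B(\ell)$, $\mathcal B(T/|q|)$ and $\mathcal B(\nu)$, with all these variables independent. Set
\begin{equation}
\Xi=A+q(U+\ell B),\qquad D=5\ell T,\qquad
P=\begin{cases}\dfrac\Pi{4\nu}-\dfrac{\beta\delta U}{g_1D},&\nu>1,\\[2mm]0,&\nu=1.\end{cases}\label{mod}
\end{equation}
Then $|\Xi|\leq T+2\ell T+2\ell T\leq D$ and $|P|\leq\frac12+\frac25$, as required. Also
\begin{equation}
TD\preceq\beta,\qquad H(A,B,\Pi)\geq\log(T^2\nu^2).\label{size}
\end{equation}
The next lemma says that the receiver nearly learns $(A,B,\Pi)$ and one integer combination, without having to learn $U$. The second term of $P$ cancels the part of $U$ that would otherwise mask $\Pi$.

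\begin{lemma}\label{lem:mod}
Let $V=p\Xi+q\Sigma$. There is a multiple $\hat V$ of $\tilde Y$ with $\|V-\hat V\|\preceq1$. Moreover, $H(V,A,B,\Pi|\tilde Y)=O(\log K)$.
\end{lemma}
\begin{IEEEproof}
From \eqref{Yt} and the definition of $\delta$,
\begin{equation}
qD\tilde Y=g_2V+\delta\Xi+qDN_1,\qquad pD\tilde Y=g_1V-\delta\Sigma+pDN_1.\label{two}
\end{equation}
We treat the four variables in order, and conclude by \eqref{est} and the chain rule.

{\it The combination $V$.} In one of the identities \eqref{two}, the coefficient of $V$ has modulus $\beta$. Dividing by it gives $\hat V$, with error $\preceq TD/\beta\preceq1$.

{\it The symbol $A$.} We have $V\equiv pA\pmod q$, and $p,q$ are coprime. So $V$ determines $A$.

{\it The symbol $B$.} From $(V,\tilde Y)$ we can estimate $\Xi$ with error $\preceq|q|D/T=5|q|\ell$. If $T=|q|$, use the estimate 0. If $T=|p|$, use $V/p$. If $T=|\delta|$, use $(qD\tilde Y-g_2V)/\delta$. Since $|B-\Xi/(q\ell)|\leq3$, this gives an estimate of $B$ with error $\preceq1$.

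{\it The symbol $\Pi$.} If $\nu=1$, then $\Pi=0$. Otherwise $|g_1|=\beta$, and \eqref{mod} and \eqref{two} give
\[
\tilde Y-\frac{g_2V+\delta(A+q\ell B)}{qD}=\frac{g_1}{\beta}\cdot\frac\Pi{4\nu}+N_0.
\]
So $\Pi$ can be estimated with error $4\nu\|N_0\|\preceq1$.
\end{IEEEproof}

It remains to make use of $U$. How we do so depends on $\kappa=\max(|p|,|q|)$.

\subsection{Large coefficients: $\kappa^2\geq Q$}
In this case we thin out the constellation until $U$ can be recovered as well.

\begin{lemma}\label{lem:large}
If $q\neq0$ and $\kappa^2\geq Q$, then $C_{sym}\geq\log(\beta\nu^2)-O(\log K)$.
\end{lemma}
\begin{IEEEproof}
Let $L=\lceil\sqrt Q\rceil$. Call a point of the torus $\mathbb C/\GI$ {\it small} if both of its coordinates are within $1/L$ of an integer. For $\xi\in\mathbb C/\GI$, let $n(\xi)$ count the nonzero $u\in\mathcal B(\ell)-\mathcal B(\ell)$ for which $\xi qu$ and $\xi pu$ are both small.

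We first find $\xi$ with $n(\xi)\preceq1$. Take $\xi$ uniform. For fixed $u\neq0$, the point $\eta=\xi u$ is uniform. Suppose $\kappa=|q|$, the other case being symmetric. The point $q\eta$ is small with probability at most $4/L^2$.

Now replace $\eta$ by $\eta+r/q$, where $r$ is an independent uniform residue modulo $q$. This changes neither the law of $\eta$ nor the value of $q\eta$. By coprimality, it makes $p\eta$ uniform on a coset of $q^{-1}\GI/\GI$, which has $\kappa^2$ points. A disc of radius $\sqrt2/L$ contains at most $(3\kappa/L+1)^2$ points of a square grid of spacing $1/\kappa$. So $q\eta$ and $p\eta$ are both small with probability at most
\[
\frac4{L^2}\Big(\frac3L+\frac1\kappa\Big)^2\leq\frac{64}{Q^2}.
\]
There are fewer than $4\ell^2$ values of $u$. Hence some $\xi$ has $n(\xi)\leq1024K^4$, and we fix it.

Divide the torus into $L^2$ equal square cells. Let $W_j$ be the cell of $\xi\Xi_j$, let $\mathbf W=(W_1,\dots,W_K)$, and let $W'$ be the cell of $\xi\Sigma$. Given $\mathbf W$, the cell $W'$ takes at most $K^2$ values. Consider two possible values of $(U,\Sigma)$ with the same $(V,A,B,W_k,W')$. They differ by $(u,-pu)$ for some $u$, and both $\xi qu$ and $\xi pu$ are small. Therefore
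\[
H(U|V,A,B,\mathbf W)\leq\log K^2+\log(1+n(\xi))=O(\log K).
\]

Use $\mathbf W$ as a time-sharing variable known to all nodes. The $K$ inputs are independent given $\mathbf W$. By Lemma \ref{lem:mod} and \eqref{size}, coded time-sharing with single-user decoding achieves
\[
I(A,U,B,\Pi;\tilde Y|\mathbf W)\geq\log(T^2\nu^2\ell^2)-\log L^2-O(\log K).
\]
Since $\ell^2/L^2\geq Q/4$ and $T^2Q=9\beta$, the lemma follows.
\end{IEEEproof}

\subsection{Small coefficients: $\kappa^2<Q$}
In this case $U$ carries the ring channel over $\mathcal R=\GI/\ell\GI$. A nonzero $z\in\GI$ with $|z|\leq K\kappa$ has $0<zz^*<\ell$, so it is invertible in $\mathcal R$. This applies to $q$, to $1,\dots,K$, and to each of $\mu,\lambda,\tau$ that is nonzero in $\GI$.

\begin{lemma}\label{lem:sim}
If $q\neq0$ and $\kappa^2<Q$, then
\begin{equation}
C_{sym}\geq\log(T^2\nu^2)+2\rho\log Q-O(\log K),\qquad
\rho=\begin{cases}1/2,&\mu\neq0,\ \tau\neq0,\\1/K,&\mu=0,\\(K-1)/(2K),&\tau=0.\end{cases}\label{sim}
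\end{equation}
\end{lemma}
\begin{IEEEproof}
{\it Rate on the ring channel.} We first show that every node can approach $\rho$ symbols per use of the ring channel. If $\mu\tau\neq0$, this is Lemma \ref{lem:ring}. If $\mu=0$, then $p=q$ is invertible, and the pairs take turns. If $\tau=0$, then $\mu=-Kq/2\neq0$. Let one pair send zeros. The other $K-1\geq2$ pairs see a ring channel whose value of $\tau$ is $-q$, so Lemma \ref{lem:ring} applies to them. Rotating the idle pair gives $(K-1)/(2K)$.

{\it One block.} We next show that a block of $n$ uses of \eqref{model} can do two things at once, with vanishing error probability. It delivers a direct message of rate $\log(T^2\nu^2)-O(\log K)$ on every link. It also simulates $m$ parallel uses of the ring channel, where $\frac mn\log\ell\geq\log\ell-O(\log K)$.

Each node encodes its direct message into $(A,B,\Pi)^n$ with its own i.i.d.\ uniform codebook. Let $s_j\in\mathcal R^m$ be the ring input of node $j$. All nodes share a uniform matrix $\mathsf G\in\mathbb F_\ell^{n\times m}$ and independent uniform dithers $d_j\in\mathcal R^n$. Node $j$ chooses $U_j^n$ so that
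\[
\Xi_j^n\equiv A_j^n+qU_j^n\equiv\mathsf Gs_j+d_j\pmod\ell.
\]
There is exactly one such choice, since $q$ is invertible. Because of the dithers, the transmitted symbols are i.i.d.\ with the law used in \eqref{mod}, and are independent of $\mathsf G$ and of all $s_j$. The direct message can therefore be decoded at any rate below $I(A,B,\Pi;\tilde Y)$. By Lemma \ref{lem:mod} and \eqref{size}, this is at least $\log(T^2\nu^2)-O(\log K)$.

The receiver also reduces $[\hat V]^n$ modulo $\ell$ and subtracts $pd_k+q\sum_{j\neq k}d_j$. This leaves
\[
\mathsf G\Big(ps_k+q\sum_{j\neq k}s_j\Big)+e^n,\qquad e=[\hat V]-V\bmod\ell.
\]
The sequence $e^n$ is i.i.d.\ and independent of $\mathsf G$ and of all $s_j$. By Lemma \ref{lem:mod} and \eqref{est}, $H(e)=O(\log K)$. The real and imaginary parts are each a codeword of a random linear code over $\mathbb F_\ell$ plus noise. For each part, typical-noise decoding fails with probability at most $o(1)+\ell^{m-n}2^{n(H(e)+\epsilon)}$. So we may take $m=\lfloor n(1-(H(e)+2\epsilon)/\log\ell)\rfloor$, or $m=0$ if this is negative.

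{\it Many blocks.} Run the ring protocol on the $m$ coordinates in parallel. Each step uses one block, with fresh codebooks and dithers. The ring inputs of a block depend only on the ring messages and on earlier blocks, so the analysis above applies to every block. For a fixed protocol length, the total error probability vanishes as $n\to\infty$. Since $|X|\leq1$ always holds, we may fix a good realization of the codebooks and dithers. A ring symbol carries $2\log\ell\geq2\log Q$ bits, so letting the protocol length grow gives \eqref{sim}.
\end{IEEEproof}

\section{Capacity to within a constant gap}

We now compare the bounds, first for $K\geq3$ and then for $K=2$. Table \ref{tab} collects the gaps.

\subsection{Three or more pairs}
\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for all $K\geq3$ and all $a,b\in\mathbb C$, the channel \eqref{model} under full adaptation satisfies
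\[
C_\star-\Delta-c\log K\leq C_{sym}\leq C_\star+c\log K,
\]
with $C_\star$ and $\Delta$ as in \eqref{C1}--\eqref{Cstar}. We have $\Delta=0$ if $\mathrm{Re}(ab^*)\geq0$, and also if $|a/b-(1-K/2)|\geq\frac12\INR^{-1/4}$. In all cases $\Delta\leq\frac1{2K}\log^+\INR$.
\end{theorem}
\begin{IEEEproof}
{\it Converse.} Theorem \ref{thm:strong} gives $C_{sym}\leq C_m+O(\log K)$ for $m=2$ and $m=K$. If $\INR\geq1$, Theorem \ref{thm:weak} gives $C_{sym}\leq C_1+O(\log K)$. If $\INR<1$, the same follows from $C_2\leq\log(1+\SNR+\INR)\leq C_1+1$.

{\it Achievability.} If $|b|\leq36$, Gaussian codebooks with interference treated as noise achieve
\[
\log\Big(1+\frac{\SNR}{1+(K-1)\INR}\Big)\geq C_1-O(\log K).
\]
So let $|b|>36$, and use the notation of Section \ref{sec:inner}. Lemma \ref{lem:q0} settles the case $q=0$. For $q\neq0$, note that
\begin{equation}
(1+\SNR+\INR)\Big(1+\frac{\SNR}{1+\INR}\Big)\leq6\beta^2\nu^4,\qquad\text{so}\qquad C_2\leq\log(\beta\nu^2)+2.\label{C2}
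\end{equation}
Hence Lemma \ref{lem:large} settles the case $\kappa^2\geq Q$. For $\kappa^2<Q$ we evaluate the three cases of \eqref{sim}, using $T^2Q=9\beta$.

{\bf If $\mu\tau\neq0$,} the rate is at least $\log(\beta\nu^2)-O(\log K)\geq C_2-O(\log K)$.

{\bf If $\mu=0$,} then $\delta=q(a-b)/\nu$, so $T\nu\geq\max(1,|a-b|)$. By \eqref{C2},
\[
\log(T^2\nu^2)+\frac2K\log Q\geq\frac1K\Big[\log(\beta^2\nu^4)+(K-2)\log(T^2\nu^2)\Big]\geq C_K-O(1).
\]

{\bf If $\tau=0$,} the rate is at least $C_2-\frac1K\log Q-O(\log K)$. Put $z=2a+(K-2)b$. Then $\delta=qz/(2\nu)$, so
\[
|z|\leq2\nu T\leq6\nu\sqrt\beta\leq\nu\beta.
\]
If $\nu>1$, then also $|z|\geq2\nu\beta-(K-2)\beta$. Thus $\nu\leq K$ in every case, and $1+|z|^2\leq5K^2T^2$. This gives $Q\preceq\beta/(1+|z|^2)$, so $\frac1K\log Q\leq\Delta+O(\log K)$.

{\it The term $\Delta$.} If $\mathrm{Re}(ab^*)\geq0$, then $|2a+(K-2)b|\geq|b|$, and $1+|b|^2\geq|b|$. If $a/b$ lies outside the stated disc, then $|2a+(K-2)b|^2\geq|b|$. In both cases $\Delta=0$. The last claim is immediate from \eqref{Cstar}.
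\end{IEEEproof}

We have not optimized $c$.

\begin{corollary}\label{cor}
Let $K\geq3$.
\begin{enumerate}
\item If $a,b\geq0$ and $\INR\geq4\,\SNR$, then $C_{sym}=\frac12\log(1+\INR)+O(\log K)$. Under partial adaptation the symmetric rate is at most $\log(1+\SNR)$.
\item If $a,b\geq0$ and $\INR=\SNR^\alpha$ with $\alpha\geq0$ fixed, then
\[
\lim_{\SNR\to\infty}\frac{C_{sym}}{\log\SNR}=
\begin{cases}\min\{\max(\alpha,1-\alpha),\ \max(\frac\alpha2,1-\frac\alpha2)\},&\alpha\neq1,\\1/K,&\alpha=1.\end{cases}
\]
\item For every fixed complex ratio $a/b\notin\{1,1-K/2\}$, the difference $C_{sym}-\frac12\log\INR$ stays bounded as $\INR\to\infty$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
We have $\Delta=0$ in 1) and 2), and also in 3) once $\INR$ is large. The claims about $C_{sym}$ follow by evaluating \eqref{C1} and \eqref{Cm}. In 1), use $|a-b|^2\geq\INR/4$. Under partial adaptation, giving $M_2,\dots,M_K$ to node $\bar1$ lets it remove all interference, so $R\leq\log(1+\SNR)$.
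\end{IEEEproof}

\begin{remark}
The curve in 2) equals the one-way curve of \cite{JV} for $\alpha\leq2$. For $\alpha>2$ that curve stays at 1, while ours grows as $\alpha/2$. This is the value obtained with free output feedback \cite{MTP}, reached here in both directions at once. Part 3) gives a second kind of gain. At a nonzero rational ratio $a/b$, non-adaptive schemes have fewer than half a degree of freedom per message \cite{EO}. Adaptation restores one half at every such ratio other than $1$ and possibly $1-K/2$.
\end{remark}

\subsection{Two pairs}
\begin{theorem}\label{thm:two}
Let $K=2$, with arbitrary link phases. For all $\SNR$ and $\INR$, a non-adaptive scheme achieves the fully adaptive symmetric capacity to within $\frac12\log6<1.3$ bits. The gap is zero if $\INR\geq\SNR(1+\SNR)$.
\end{theorem}
\begin{IEEEproof}
We run known one-way schemes in each direction and compare them with \eqref{ob1} and \eqref{ob2}, which apply by Remark \ref{rem:phase}. The first logarithm in \eqref{ob2} is at most $1+\log(1+\SNR+\INR)$.

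{\it Very strong interference: $\INR\geq\SNR(1+\SNR)$.} The rate $\log(1+\SNR)$ is achievable \cite{Carleial}. It is optimal by the cut between $\{1,\bar2\}$ and $\{\bar1,2\}$, which is also used in \cite{SCT}:
\[
n(2R-\epsilon)\leq I(M_1,\bar M_2;\bar Y_1^n,Y_2^n|\bar M_1,M_2)\leq\sum_i\big[h(\bar Y_{1,i}|X_{2,i})+h(Y_{2,i}|\bar X_{1,i})\big]\leq2n\log(1+\SNR).
\]

{\it Strong interference: $\SNR\leq\INR<\SNR(1+\SNR)$.} The rate $\frac12\log(1+\SNR+\INR)$ is achievable \cite{Sato}. As in \cite{CD}, the gap to \eqref{ob2} is at most 1.

{\it Weak interference with $\INR<1$.} Treating interference as noise achieves $\log(1+\SNR/(1+\INR))$. As in \cite{CD}, the gap to \eqref{ob2} is at most $\frac12\log(2+2\,\INR)\leq1$.

{\it Weak interference with $1\leq\INR<\SNR$.} Put $r=\SNR/\INR$. The Han--Kobayashi scheme of \cite{ETW} achieves the smaller of
\[
R_{HK1}=\tfrac12\log(1+\SNR+\INR)+\tfrac12\log(2+r)-1,\qquad R_{HK2}=\log(1+\INR+r)-1.
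\]
By \eqref{ob1}, $C_{sym}\leq R_{HK2}+1$. By \eqref{ob2} and the inequality $(1+\sqrt r)^2\leq\frac32(2+r)$,
\[
C_{sym}-R_{HK1}\leq1+\frac12\log\Big(\frac{(1+\sqrt r)^2}{1+r}\cdot\frac{1+r}{2+r}\Big)\leq\frac12\log6 .
\]
This covers all regimes.
\end{IEEEproof}

\begin{table}[t]
\centering
\caption{Gaps to the symmetric capacity in bits per message, with the adaptation that the converse allows.}
\label{tab}
\begin{tabular}{|c|l|c|c|}
\hline
{\bf Pairs}&{\bf Regime}&{\bf Cheng and Devroye \cite{CD}}&{\bf This paper (all full)}\\\hline
$K=2$&Very strong&0 (partial)&0\\
&Strong, or weak with $\INR<1$&1 (full)&1\\
&Weak, $R_{HK1}$ active&1.5 (full)&1.3\\
&Weak, $R_{HK2}$ active&1 or 2 (partial)&1\\\hline
$K\geq3$&$a/b$ outside the disc, including all $a,b\geq0$&not treated&$O(\log K)$\\
&$a/b$ inside the disc&not treated&$O(\log K)+\Delta$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
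For $K\geq3$ we have found the fully adaptive symmetric capacity of the channel \eqref{model} to within $O(\log K)$ bits, for all gains outside one shrinking disc of ratios $a/b$. Adaptation adds at most 1.3 bits to the symmetric rate of two pairs, but it can add an unbounded amount for three or more.

The disc remains open. For $K=2$ its center is $a/b=0$, and up to a constant factor it is the very strong interference regime, where $C_{sym}$ does fall unboundedly far below $C_\star$. For $K\geq3$ we do not know whether a similar loss occurs near $a/b=1-K/2$. The case of $K\geq3$ with unequal link phases is also open.

\end{document}
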